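\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\B}{{\sf B}}
\newcommand{\G}{{\sf G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Someone to Blame: Responsibility Gaps and\\ Committee Election in Asynchronous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is blameworthy for a harm if the harm occurred and she knew how to prevent it. A responsibility gap arises when nobody is blameworthy. Blame for the gap itself is blame of the second order, and so on. We determine when gaps can be designed away in asynchronous games, where finitely many agents, some possibly absent, communicate through a shared board and make a bounded number of moves without waiting for each other.

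Let $m\ge 2$ be the least number of harms that cannot be avoided together. The main result is that some game closes the gap by order $d$ if and only if the present agents can elect a nonempty committee of at most $d(m-1)$ members, each of whom knows that she is a member. This holds whatever sensors and synchronization hardware the agents have. If $n$ agents have only the board and up to $t<n$ of them may be absent, then the least attainable order is $\lceil (t+1)/(m-1)\rceil$. For a choice between two harms, a single possible absentee then makes a first-order gap unavoidable, although there is always a game in which a coalition of at most two agents is to blame.
\end{abstract}

\section{Introduction}

This article asks when a multiagent system can be designed so that, whenever it causes harm, some individual is to blame. According to the principle of alternative possibilities, discussed by Frankfurt~\cite{f69}, blame presupposes that the agent could have acted differently. Naumov and Tao~\cite{nt18} argued that under imperfect information this principle must be read epistemically: the agent must have \emph{known how} to prevent the harm. One of their examples shows that a message can create blame. A car that is told the speed of a runaway truck is blamable for colliding with it, while an uninformed driver is not. This suggests that a designer could eliminate \emph{responsibility gaps}, the cases in which nobody is to blame, by letting the agents exchange enough messages. We show that this is false in general, and we identify what is needed instead.

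Suppose that a driverless truck without brakes is approaching a fork. It will wreck a parked car if it goes left and an empty shop if it goes right. Two remote operators, $a$ and $b$, are able to steer it. At least one of them is on duty, but neither is told whether the other one is, and there is no time to wait for an answer. The designer might let $a$ steer if she is on duty and let $b$ steer otherwise. This leaves a gap. When $b$ is alone, she does not know that her command counts, so she does not know how to save the shop.

Now let each operator first announce herself on a shared board and read the board, and only then issue a command. An operator who sees no other announcement may be alone. To avoid a gap, the designer has to give her full control. Suppose, however, that the two announcements are simultaneous. Then each operator sees exactly what she would have seen had the other one come first and obtained control. Neither of them knows how to prevent either harm, and the gap is back.

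The designer has many further options. She can add rounds of messages, grant partial vetoes, and let the powers of one agent depend on the earlier choices of the others. She can install hardware. She can also settle for \emph{higher-order} blame~\cite{s24,jn25}, under which an agent answers for a gap that she knew how to prevent. Our main result accounts for all these options. It concerns asynchronous games in which each present agent makes a bounded number of moves. Let $m\ge 2$ be the least number of harms that cannot be avoided together.

\begin{quote}
\emph{Some game closes the responsibility gap by order $d$ if and only if the agents can elect a committee of at least one and at most $d(m-1)$ present agents} (Theorem~\ref{main theorem}).
\end{quote}

The right-hand side mentions neither blame nor strategies. It is a synchronization task known in distributed computing as $k$-test-and-set, with $k=d(m-1)$. In particular, only this product matters. For instance, second-order accountability for a choice between two harms is achievable in exactly the same environments as first-order accountability for a choice among three.

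The theorem has several consequences for agents who have the board but no additional hardware.
\begin{enumerate}
\item Suppose that the agents start with no information about who is present, and that adding agents to a possible set of present agents gives a possible set again. Then communication is of no use: a committee fixed in advance is optimal. If up to $t$ of $n>t$ agents may be absent, the least attainable order is $\lceil (t+1)/(m-1)\rceil$ (Theorem~\ref{threshold theorem}).
\item For $m=2$ and arbitrary initial information, the first-order gap can be closed exactly when this information already singles out one agent (Theorem~\ref{binary theorem}).
\item Suppose that the agents know only that exactly $m$ of them are present, out of $n\ge 2m-1$. Then the first-order gap can be closed exactly when $m$ is not a prime power (Theorem~\ref{prime theorem}).
\end{enumerate}
Blaming coalitions is much easier. If a coalition is credited with its distributed knowledge, as in~\cite{nt18}, then coalitions of at most two agents suffice in every environment (Theorem~\ref{pair theorem}).

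Section~\ref{literature section} discusses earlier work. Sections~\ref{games section} and~\ref{elections section} define games, blame, and elections. Sections~\ref{sufficiency section} and~\ref{necessity section} prove the two directions of the main theorem. Section~\ref{passive section} derives the three consequences, Section~\ref{coalition section} treats coalitions, and Section~\ref{conclusion section} concludes.

\section{Related Literature}\label{literature section}

Naumov and Tao~\cite{nt18} axiomatized knowledge and blameworthiness in one-shot games with imperfect information. Strategic responsibility in games with several moves was studied by Yazdanpanah et al.~\cite{ydjal19} and by Baier, Funke, and Majumdar~\cite{bfm21}. Braham and van Hees~\cite{bh11,bh18} investigated responsibility voids in voting, using a different definition of responsibility.

The closest work is the study of gap-free mechanisms by Naumov and Tao~\cite{nt25}. For two alternatives and perfect information, they proved that a mechanism is gap-free exactly when it is an ``elected dictatorship''. For imperfect information, they placed the gap-free mechanisms strictly between two versions of this notion. They also showed that their results fail for three alternatives. The idea of relating gaps to elections is theirs. Our question differs from theirs: instead of describing the shape of a given mechanism, we characterize the environments in which a gap-free one exists. In the asynchronous setting this question has an exact answer under imperfect information, for any number of harms, and at every order.

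Higher-order gaps were introduced by Shi~\cite{s24}, who showed that they eventually vanish in finite extensive form games. Jiang and Naumov~\cite{jn25} showed that order $n$ suffices when $n$ agents move once each in turn, and they determined the complexity of checking a given order. Both works assume perfect information.

Our model of communication is the immediate snapshot model of Borowsky and Gafni~\cite{bg93a,bg93b} and of Saks and Zaharoglou~\cite{sz00}. These authors, as well as Herlihy and Shavit~\cite{hs99}, proved that communication alone cannot solve set agreement without waiting. Gafni, Raynal, and Travers~\cite{grt07} related set agreement to $k$-test-and-set. The unsolvability of $(n-1)$-test-and-set for $n$ agents with arbitrary attendance is therefore known. To treat other attendance patterns, Section~\ref{passive section} adapts the pairing of schedules of Attiya and Rajsbaum~\cite{ar02} and the signed counting of Attiya and Paz~\cite{ap16}. The role of prime powers in symmetry breaking was discovered by Casta\~neda and Rajsbaum~\cite{cr10,cr12}, and we use their protocol in Theorem~\ref{prime theorem}.

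The principal new argument of this article is in Section~\ref{necessity section}. It extracts an election from an arbitrary game that has no gap of a given order. It uses a version, with several levels, of the crowns of Chor, Fellows, and Juedes~\cite{cfj04}.

\section{Games and Blameworthiness}\label{games section}

Fix a linearly ordered set $\A$ of $n\ge 1$ agents. We separate the environment, which is given to the designer, from the game, which she chooses.

\begin{definition}\label{environment definition}
An environment consists of
\begin{enumerate}
\item a nonempty set $I$ of initial states,
\item a nonempty set $S(\alpha)\subseteq\A$ of present agents for each $\alpha\in I$,
\item a set $X$ of requests; a joint request is a function from a nonempty set of agents to $X$,
\item a signal $o_a(\alpha,x_1,\dots,x_j)$ for each $\alpha\in I$, each $a\in S(\alpha)$, and each sequence of $j\ge 0$ joint requests.
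\end{enumerate}
The environment is passive if $X=\varnothing$.
\end{definition}

Signals are arbitrary objects. The signal $o_a(\alpha)$ is the initial information of agent $a$. Requests model access to hardware. For example, the truck could carry an arbiter that answers ``yes'' to the first operator who calls it and ``no'' to the other, breaking ties by name.

For a nonempty family $\F$ of nonempty subsets of $\A$, let $\E(\F)$ be the passive environment in which $I=\F$, $S(\alpha)=\alpha$, and all signals are equal. The introductory example takes place in $\E(\{\{a\},\{b\},\{a,b\}\})$.

\begin{definition}\label{arena definition}
An arena in an environment consists of a number $R\ge 1$ of moves, a nonempty set $\Delta$ of actions, and a rule that assigns either one request or none to each view of an agent (defined below) and each action.

A run is a sequence $\alpha,\delta_1,\dots,\delta_l$, where $\alpha\in I$ and each step $\delta_i$ is a function from a nonempty subset of $S(\alpha)$, called its block, to $\Delta$. No agent may belong to more than $R$ of the blocks. The run is complete if each present agent belongs to exactly $R$ of them.
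\end{definition}

The \emph{view} of an agent is a sequence that records everything she has learned. At first, the only term of the view of a present agent $a$ is $(a,o_a(\alpha))$. There is also a \emph{board}, initially empty, with room for one entry per agent. A step $\delta$ with block $B$ has the following effects, in this order.
\begin{enumerate}
\item Each $a\in B$ replaces her entry on the board with the pair formed by her current view and the action $\delta(a)$.
\item The requests of the members of $B$, if there are any, are submitted as one joint request.
\item Each $a\in B$ appends one term to her view. It consists of $\delta(a)$, the content of the board, and, if she made a request, the signal $o_a(\alpha,x_1,\dots,x_j)$, where $x_1,\dots,x_j$ are all joint requests so far.
\end{enumerate}

No agent controls the sequence of blocks. An agent may have to make all her moves before another present agent makes any, which is the sense in which agents cannot wait. On the other hand, they forget nothing and publish everything. This assumption favors the designer, since additional information never destroys know-how.

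\begin{definition}\label{game definition}
An $m$-dilemma, where $m\ge 2$, is a set $\Omega$ of outcomes with a finite family $\HH$ of subsets of $\Omega$, called harms, such that $m$ is the least number of harms whose union is $\Omega$.

A game for the dilemma is an arena with a set $P$ of plays. A play is a pair $(\rho,\omega)$ of a complete run and an outcome. Each complete run must occur in at least one play.
\end{definition}

The basic example is a choice among $m$ alternatives, each of which someone has to answer for. There $|\Omega|=m$ and the harms are the singletons. If the harms do not cover $\Omega$, a designer can avoid them altogether. If a single harm covers $\Omega$, nobody can prevent it. Definition~\ref{game definition} excludes only these two trivial cases.

An \emph{event} is a subset of $P$. A \emph{strategy} of an agent is a function from her views to $\Delta$. A play \emph{passes through} a view $v$ of agent $a$ if $a$ is present and $v$ is a prefix, not necessarily proper, of her final view. Agent $a$ \emph{follows strategy $s$ from $v$} in a play if the play passes through $v$ and all her actions from $v$ onward are those given by $s$.

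\begin{definition}\label{blame definition}
Let $C\subseteq\A$ be nonempty and let $(v_a)_{a\in C}$ be views of equal length. Coalition $C$ knows how to prevent an event $E$ at these views if there are strategies $(s_a)_{a\in C}$ such that $E$ contains no play in which each $a\in C$ follows $s_a$ from $v_a$.

The event $\B_C E$ consists of the plays in $E$ that pass through views at which $C$ knows how to prevent $E$. We write $\B_a$ for $\B_{\{a\}}$.
\end{definition}

For finitely many agents, the semantics of~\cite{nt18} is a special case. Take a passive environment in which everyone is present and $o_a(\alpha)$ is the indistinguishability class of $\alpha$ for agent $a$. Let $R=1$, and let outcomes and events be independent of the order of moves. With more moves, an agent is blamed if she had the know-how at some point of the play, as in~\cite{nt25}. Until Section~\ref{coalition section} we consider only individual agents.

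\begin{definition}\label{gap definition}
For a harm $H$, let $\G_0(H)$ be the set of plays whose outcome is in $H$, and let
$$
\G_j(H)=\G_{j-1}(H)\setminus\bigcup_{a\in\A}\B_a\G_{j-1}(H)\qquad\text{for } j\ge 1.
$$
A game is $d$-gap-free if $\G_d(H)=\varnothing$ for each $H\in\HH$.
\end{definition}

Thus, $\G_1(H)$ is the responsibility gap, and $\G_2(H)$ is the part of it in which nobody is to blame for the gap either. This recursion follows~\cite{s24,jn25}.

\section{Elections}\label{elections section}

An election is a protocol that the agents execute without making choices.

\begin{definition}\label{election definition}
A $k$-election is an arena with a single action, together with a set of final views. An agent is elected if her final view is in this set. In every complete run, at least one and at most $k$ of the present agents must be elected.
\end{definition}

Each agent learns whether she is elected. She need not learn who else is. In the rest of this section we record two standard facts about the board.

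Fix a complete run and a number $t$ with $1\le t\le R$. For a present agent $a$, let $V_a[t]$ be the set of agents whose $t$-th move occurs in the same step as the $t$-th move of $a$ or earlier.

\begin{lemma}\label{layer lemma}
The distinct sets among the $V_a[t]$ form a chain $V_1\subset\dots\subset V_q=S(\alpha)$. With $V_0=\varnothing$, we have $V_a[t]=V_p$ for each $a\in V_p\setminus V_{p-1}$. The view of $a$ after $t$ moves determines the set $V_a[t]$ and, for each $b\in V_a[t]$, the view of $b$ after $t-1$ moves and the $t$-th action of $b$.
\end{lemma}
\begin{proof}
The sets $V_p\setminus V_{p-1}$ are the groups of agents who make their $t$-th moves in the same step, listed in order of time. When $a$ reads the board in her $t$-th move, the entry of $b$ shows whether $b$ has made her own $t$-th move. It also contains all earlier views and actions of $b$.
\end{proof}

The second fact is that one arena can be run inside another, with pauses. A \emph{simulation} of an arena $\mathfrak{A}$ with $R$ moves is an arena $\mathfrak{B}$ in the same environment, together with an instruction for each non-final view. The instruction tells the agent either to \emph{skip} or to \emph{perform} a specified action of $\mathfrak{A}$. No agent performs more than $R$ times. A run $\rho$ of $\mathfrak{B}$ gives a run $\hat\rho$ of $\mathfrak{A}$ if we keep only the performed actions and delete the steps that become empty. A skip submits no request. A performed action submits the request that $\mathfrak{A}$ assigns to it at the agent's view in $\hat\rho$. The next lemma shows that the agent has enough information to do this.

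\begin{lemma}\label{simulation lemma}
The view of an agent in $\hat\rho$ is a function $\hat v$ of her view $v$ in $\rho$.
\end{lemma}
\begin{proof}
Define $\hat v$ by recursion on the structure of $v$. An initial view is unchanged. Suppose that $v$ extends $u$ by one term. If the instruction at $u$ is to skip, let $\hat v=\hat u$. Otherwise, append to $\hat u$ the performed action, the signal in the last term of $v$ if there is one, and the following board. If the entry of agent $b$ in that term contains a view $w$, find the longest prefix $w'$ of $w$ at which the instruction is to perform. Give $b$ the entry formed by $\widehat{w'}$ and the action performed at $w'$. If $b$ has no entry, or if there is no such prefix, give her none.

By induction on the length of $\rho$, the runs $\rho$ and $\hat\rho$ submit the same joint requests, the board just constructed is the board of $\hat\rho$, and $\hat v$ is the view in $\hat\rho$.
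\end{proof}

We call $\hat v$ the \emph{simulated view}. The recursion for $\hat v$ uses only the instructions at views structurally smaller than $v$. Hence, when we specify the instruction at $v$, we may refer to $\hat v$ and to $\hat u$ for any view $u$ recorded in $v$.

\section{Sufficiency}\label{sufficiency section}

In this section and the next, we fix an environment, an $m$-dilemma $(\Omega,\HH)$, and an integer $d\ge 1$. Let $k=d(m-1)$. Here we turn a $k$-election into a $d$-gap-free game.

\begin{lemma}\label{number lemma}
Consider an arena with $\Delta=\HH$. Suppose that some of the views that agents hold just before their last moves are assigned numbers from $\{1,\dots,k\}$, so that in each complete run at least one agent gets a number and no two agents get the same number. Then there is a $d$-gap-free game with this arena.
\end{lemma}
\begin{proof}
An agent with number $z$ has \emph{rank} $\lceil z/(m-1)\rceil$, which is between $1$ and $d$. The rank of a complete run is the least rank of an agent in it. Call the agents of this rank the \emph{deciders}. There are at most $m-1$ of them. Say that an agent \emph{names} the harm that she chooses as her last action. Let $(\rho,\omega)$ be a play if $\omega$ belongs to no harm named by a decider of $\rho$. Such an outcome exists for every complete run by Definition~\ref{game definition}.

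Fix a harm $H$. We show by induction on $j$ that each play in $\G_j(H)$ has rank greater than $j$. This is clear for $j=0$. For $j\ge 1$, it suffices to show that a play $\pi\in\G_{j-1}(H)$ of rank $j$ is not in $\G_j(H)$. Let $a$ be a decider of $\pi$ and let $v$ be her view before her last move. Any play that passes through $v$ has rank at most $j$. If this play belongs to $\G_{j-1}(H)$, then its rank is exactly $j$ by the induction hypothesis. In that case $a$ is a decider and the outcome is in $H$, so $a$ does not name $H$. Thus, naming $H$ prevents $\G_{j-1}(H)$ at $v$. Hence, $\pi\in\B_a\G_{j-1}(H)$, which completes the induction.

No play has rank greater than $d$. Therefore, $\G_d(H)=\varnothing$.
\end{proof}

This game does not close the gap by suppressing alternatives. Every outcome that avoids at least one harm remains possible in every initial state and for every sequence of blocks, because all agents can name that harm.

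The next proof assigns the numbers as in the first stage of the renaming algorithm of~\cite{bg93b}.

\begin{lemma}\label{sufficiency lemma}
If there is a $k$-election, then there is a $d$-gap-free game.
\end{lemma}
\begin{proof}
Let the election have $R$ moves. Consider its simulation with $R+2$ moves and $\Delta=\HH$, in which each agent performs the single action of the election in her first $R$ moves and then skips twice. The requests do not depend on the harms chosen as actions, so the agents cannot disturb the election.

For an elected agent $a$, let $W_a$ be the set of elected members of $V_a[R+1]$. By Lemmas~\ref{layer lemma} and~\ref{simulation lemma}, her view after $R+1$ moves determines $W_a$. If $a$ is the least member of $W_a$, give her the number $|W_a|\le k$. Nobody else gets a number.

The sets $W_a$ form a chain. Two of them of the same size are equal and have the same least member, so the numbers are distinct. Since somebody is elected, the chain has a smallest set $W\ne\varnothing$. For each $b\in W$ we have $W_b\subseteq W$, and hence $W_b=W$. Thus, the least member of $W$ gets a number. It remains to apply Lemma~\ref{number lemma}.
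\end{proof}

\section{Necessity}\label{necessity section}

We now construct a $k$-election from an arbitrary $d$-gap-free game. The main theorem is stated at the end of this section.

It would not do to elect the agents who know how to prevent some harm. All $n$ agents might have such knowledge, each at a different moment. An agent can also be blamed for an option that she has long given up, and her choices affect which options the others receive later. We therefore let the agents play the game in a special way, so that no option held by anybody is ever lost by the group. Played in this way, the game cannot be finished. The agents who fail to finish form the committee. A matching argument shows that at most $k$ agents have to be held back at a time.

Fix a $d$-gap-free game with $R$ moves and harms $H_1,\dots,H_m$ whose union is $\Omega$. An \emph{option} is a pair $e=(i,j)$ with $1\le i\le m$ and $1\le j\le d$. Its \emph{level} is $j$ and its event is $E_e=\G_{j-1}(H_i)$. Option $(i,j)$ \emph{dominates} option $(i,l)$ if $j\le l$. A \emph{menu} is a set of options that contains every option dominated by one of its elements.

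For a view $v$ of the game, let $M(v)$ be the set of options $e$ such that the agent knows how to prevent $E_e$ at $v$. This set is a menu, because $E_{(i,j)}\supseteq E_{(i,l)}$ for $j\le l$.

\begin{lemma}\label{lost option lemma}
In each complete run of the game, some option belongs to the menu of some agent at some view, but to the menu of no agent at her final view.
\end{lemma}
\begin{proof}
Let $\pi$ be a play with this run. Then $\pi\in\G_0(H_i)$ for some $i$, while $\pi\notin\G_d(H_i)$. By Definition~\ref{gap definition}, $\pi\in\B_aE_e$ for some agent $a$ and some option $e=(i,j)$. Thus, $e\in M(v)$ for a view $v$ through which $\pi$ passes. On the other hand, in $\pi$ each present agent vacuously follows every strategy from her final view. Since $\pi\in E_e$, she does not know how to prevent $E_e$ at that view.
\end{proof}

\begin{lemma}\label{keep lemma}
For each non-final view $v$ and each $e\in M(v)$, there is an action $keep(v,e)$ such that $e\in M(v')$ for every view $v'$ obtained from $v$ by one move with this action.
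\end{lemma}
\begin{proof}
Let strategy $s$ witness $e\in M(v)$ and let $keep(v,e)=s(v)$. View $v'$ records both $v$ and the action taken at $v$. Hence, an agent who follows $s$ from $v'$ also follows $s$ from $v$. Therefore, $s$ witnesses $e\in M(v')$.
\end{proof}

The next definition and the two lemmas after it concern an arbitrary set of agents in which each agent $a$ is given a menu $M_a$.

\begin{definition}\label{crown definition}
A plan for a set $C$ of agents is a partial function $f$ on $C$ such that $f(a)\in M_a$ whenever $f(a)$ is defined, and each option in $\bigcup_{a\in C}M_a$ is dominated by a value of $f$. A crown is a set that has a plan.
\end{definition}

Informally, the members of a crown can preserve all their options even if each of them keeps only one. The empty set is a crown. Whether $C$ is a crown depends only on the menus of its own members.

\begin{lemma}\label{union lemma}
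The union of two crowns is a crown. Thus, each set of agents contains a largest crown.
\end{lemma}
\begin{proof}
Let $f$ and $f'$ be plans for $C$ and $C'$. Let $g$ agree with $f$ on $C$ and with $f'$ on $C'\setminus C$. Consider an option $e$ in the menu of a member of $C\cup C'$. If $e$ is in the menu of a member of $C$, then a value of $f$ dominates it. Otherwise, $e$ is dominated by $f'(a)$ for some $a\in C'$. Then $e\in M_a$, because $M_a$ is a menu. Hence, $a\notin C$ and $g(a)=f'(a)$. Therefore, $g$ is a plan for $C\cup C'$.
\end{proof}

\begin{lemma}\label{crown lemma}
Each set $V$ of more than $d(m-1)$ agents contains a nonempty crown.
\end{lemma}
\begin{proof}
Write $N(C)=\bigcup_{a\in C}M_a$. First, suppose that $|N(C)|<|C|$ for some $C\subseteq V$. Take an inclusion-minimal such set $C$ and any $a\in C$. By minimality and Hall's marriage theorem, the members of $C\setminus\{a\}$ can be assigned distinct options from their menus. Since $|N(C)|\le |C|-1$, this assignment uses all of $N(C)$. Thus, it is a plan for $C$.

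Otherwise, Hall's theorem gives an injective function $g$ on $V$ with $g(a)\in M_a$ for each $a$. Choose one for which the sum of the levels of its values is least. There are $d$ levels and more than $d(m-1)$ values. Hence, for some $j$, all $m$ options of level $j$ are values of $g$. Let $C_0$ be the set of the agents to whom they are assigned. Let $C$ be the least superset of $C_0$ with the following property: if $g(b)$ has level less than $j$ and belongs to $N(C)$, then $b\in C$.

\begin{claim}
Each option $e\in N(C)$ of level less than $j$ is a value of $g$.
\end{claim}
\noindent\emph{Proof of Claim.}
By the choice of $C$, there are distinct agents $a_0,\dots,a_l$, where $l\ge 0$, such that $a_0\in C_0$, $g(a_{p+1})\in M_{a_p}$ for each $p<l$, and $e\in M_{a_l}$. Suppose that $e$ is not a value of $g$. Reassign $g(a_{p+1})$ to $a_p$ for each $p<l$, and assign $e$ to $a_l$. The new function is injective, and its image is that of $g$ with $g(a_0)$ replaced by $e$. Its sum of levels is smaller, which contradicts the choice of $g$. This proves the claim.

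\medskip
By the claim and the choice of $C$, each option in $N(C)$ of level less than $j$ equals $g(b)$ for some $b\in C$. Each option of level at least $j$ is dominated by $g(b)$ for some $b\in C_0$. Therefore, the restriction of $g$ to the nonempty set $C$ is a plan.
\end{proof}

We are ready to describe the election. For every set of agents with menus, fix once and for all a plan for its largest crown. Also fix a default action of the game.

The election is a simulation of the arena of the game. It has a single action and $2L$ moves, where $L=nR$. Moves $2r-1$ and $2r$ of an agent form her \emph{round} $r$. Different agents may be in different rounds at the same time. For $1\le r\le L+1$, let $M^r_a$ be the menu at the simulated view of agent $a$ after $2r-2$ moves. In round $r\le L$, agent $a$ proceeds as follows.
\begin{enumerate}
\item In move $2r-1$ she skips. By Lemmas~\ref{layer lemma} and~\ref{simulation lemma}, she thereby learns the set $V^r_a=V_a[2r-1]$ and the menus $M^r_b$ of all its members. She is \emph{released} in round $r$ if she belongs to the largest crown of $V^r_a$ with these menus.
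\item In move $2r$ she skips if she is not released or if she has already performed $R$ actions. Otherwise, let $f$ be the fixed plan for that crown and let $\hat v$ be her simulated view. She performs $keep(\hat v,f(a))$ if $f(a)$ is defined, and the default action if it is not.
\end{enumerate}
An agent is elected if, after $2L$ moves, she has performed fewer than $R$ actions.

Fix a complete run of this arena with a set $S$ of present agents. Let $U^r=\bigcup_{a\in S}M^r_a$. Agents who see different sets use different plans, and these plans need not agree. The next lemma shows that no option is lost in spite of this.

\begin{lemma}\label{invariant lemma}
$U^r\subseteq U^{r+1}$ for each $r\le L$.
\end{lemma}
\begin{proof}
Let $V_1\subset\dots\subset V_q=S$ be the chain of Lemma~\ref{layer lemma} for move $2r-1$. Consider any $e\in U^r$. Let $p$ be the least index such that $e\in M^r_b$ for some $b\in V_p$. Then $b\notin V_{p-1}$, so $V^r_b=V_p$. If $b$ is not released, then she skips and $e\in M^{r+1}_b$.

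Suppose that $b$ is released. Then $b$ belongs to the largest crown of $V_p$. Hence, the fixed plan $f$ for this crown has a value $f(c)$ that dominates $e$. Since $M^r_c$ is a menu, $e\in M^r_c$. Thus, $c\notin V_{p-1}$ by the choice of $p$, and so $V^r_c=V_p$. It follows that $c$ is released and uses the same plan $f$. If she has already performed $R$ actions, then her menu does not change. Otherwise, $f(c)\in M^{r+1}_c$ by Lemma~\ref{keep lemma}. In both cases, $e\in M^{r+1}_c$.
\end{proof}

\begin{lemma}\label{at least lemma}
At least one agent is elected.
\end{lemma}
\begin{proof}
Otherwise, the simulated run of the game is complete. The menu of agent $a$ at any of her views in this run is $M^r_a$ for some $r\le L+1$, and her menu at her final view is $M^{L+1}_a$. By Lemma~\ref{lost option lemma}, some option belongs to some set $U^r$ but not to $U^{L+1}$. This contradicts Lemma~\ref{invariant lemma}.
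\end{proof}

\begin{lemma}\label{at most lemma}
At most $d(m-1)$ agents are elected.
\end{lemma}
\begin{proof}
Fix a round $r$ and let $W$ be the set of present agents who are not released in it. Suppose that $W$ contains a nonempty crown $C$ with respect to the menus $M^r_a$. Choose $a\in C$ with the largest set $V^r_a$. Then $C\subseteq V^r_a$ by Lemma~\ref{layer lemma}. By Lemma~\ref{union lemma}, $C$ is contained in the largest crown of $V^r_a$. Thus, $a$ is released, which is a contradiction. Hence, $|W|\le d(m-1)$ by Lemma~\ref{crown lemma}.

Suppose now that more than $d(m-1)$ agents are elected. Then, for each $r\le L$, some elected agent is released in round $r$. She has not exhausted her $R$ actions, so she performs one. Altogether, the elected agents perform at least $L=nR$ actions. This is impossible, because each of them performs fewer than $R$.
\end{proof}

We can now state the main result.

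\begin{theorem}\label{main theorem}
For any environment, any $m$-dilemma, and any $d\ge 1$, there is a $d$-gap-free game for the dilemma in this environment if and only if there is a $d(m-1)$-election in this environment.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ follows from Lemmas~\ref{at least lemma} and~\ref{at most lemma}. $(\Leftarrow)$ is Lemma~\ref{sufficiency lemma}.
\end{proof}

The proof also relates the numbers of moves. An election with $R$ moves gives a game with $R+2$ moves, and a game with $R$ moves gives an election with $2nR$ moves.

\section{Passive Environments}\label{passive section}

In this section the agents have only their initial information and the board. Call a pair $(a,o_a(\alpha))$ a \emph{type}, and let $\tau(\alpha)$ be the set of types of the agents present in $\alpha$. In $\E(\F)$ we identify types with agents. The following lemma uses the counting method of~\cite{ar02,ap16}.

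\begin{lemma}\label{weight lemma}
If a passive environment has a $k$-election, then there is an integer-valued function $w$ on the nonempty subsets of the sets $\tau(\alpha)$ such that
\begin{enumerate}
\item $w(T)\in\{0,1\}$ if $|T|=1$,
\item $w(T)=0$ if $|T|>k$,
\item $\sum_{\varnothing\ne T\subseteq\tau(\alpha)}w(T)=1$ for each $\alpha\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the election have $R$ moves. A \emph{schedule} of a set $Z\subseteq\tau(\alpha)$ is a sequence of nonempty subsets of $Z$ in which each element of $Z$ occurs exactly $R$ times. There is only one action and there are no requests. Hence, a schedule, used as a sequence of blocks, determines the final views of the members of $Z$ independently of $\alpha$. For a schedule $\sigma=B_1,\dots,B_l$, let $\sgn(\sigma)=\prod_{i}(-1)^{|B_i|-1}$. For $T\subseteq Z$, let $y(T,Z)$ be the sum of the signs of those schedules of $Z$ in which all members of $T$ are elected.

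\begin{claim}
$y(T,Z)=y(T,T)$.
\end{claim}
\noindent\emph{Proof of Claim.}
It suffices to show that $y(T,Z)=y(T,Z\setminus\{a\})$ for $a\in Z\setminus T$. Write a schedule of $Z$ as $\sigma_1\sigma_2$, where $\sigma_2$ is its longest suffix consisting of blocks $\{a\}$. The schedules in which $a$ does not occur in $\sigma_1$ correspond bijectively, via $\sigma_1$, to the schedules of $Z\setminus\{a\}$. This correspondence preserves the sign and the views of the members of $T$.

We show that the remaining schedules cancel in pairs. Let $B$ be the last block of $\sigma_1$ that contains $a$. If $B\neq\{a\}$, replace it with the two blocks $\{a\},B\setminus\{a\}$. If $B=\{a\}$, then it is followed in $\sigma_1$ by a block $B'$ that does not contain $a$; replace these two blocks with $B\cup B'$. The two operations are inverse to each other and they reverse the sign. Either way, $a$ posts the same entry, and she does so before the other agents in the affected blocks read the board. Only what $a$ reads in this move changes. She posts it, if at all, only in $\sigma_2$, after the others have finished. Hence, the views of the members of $T$ are preserved. This proves the claim.

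\medskip
Let $w(T)=(-1)^{|T|+1}y(T,T)$. A singleton has exactly one schedule, whose sign is $1$. This gives item~1. Each schedule of $T\subseteq\tau(\alpha)$ extends to a complete run, so it elects at most $k$ agents. This gives item~2. Finally, by the claim,
$$
\sum_{\varnothing\ne T\subseteq\tau(\alpha)}w(T)=\sum_{\sigma}\sgn(\sigma)\sum_{\varnothing\ne T\subseteq K(\sigma)}(-1)^{|T|+1},
$$
where $\sigma$ ranges over the schedules of $\tau(\alpha)$ and $K(\sigma)$ is the set elected in $\sigma$. Each inner sum equals $1$, because $K(\sigma)\ne\varnothing$. Thus, the total is $y(\varnothing,\tau(\alpha))=y(\varnothing,\varnothing)=1$.
\end{proof}

A family $\F$ is \emph{upward closed} if $S\in\F$ and $S\subseteq S'\subseteq\A$ imply $S'\in\F$. Let $h(\F)$ be the least size of a set of agents that intersects every member of $\F$.

\begin{theorem}\label{threshold theorem}
Let $\F$ be upward closed and $d\ge 1$. An $m$-dilemma has a $d$-gap-free game in $\E(\F)$ if and only if $h(\F)\le d(m-1)$. In that case, it has such a game with a single move.
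\end{theorem}
\begin{proof}
Let $k=d(m-1)$.

$(\Leftarrow)$ Take a set of at most $k$ agents that intersects every member of $\F$ and number its members in advance. Apply Lemma~\ref{number lemma} with $R=1$.

$(\Rightarrow)$ By Theorem~\ref{main theorem}, there is a $k$-election. Let $w$ be given by Lemma~\ref{weight lemma}. Since $\A\in\F$, it is defined on all nonempty subsets of $\A$. For $Z\subseteq\A$, let
$$
p(Z)=1-\sum_{\varnothing\ne T\subseteq Z}w(T).
$$
Then $p(\varnothing)=1$ and $p$ vanishes on $\F$. Let $Z$ be an inclusion-maximal set with $p(Z)\ne 0$ and let $K=\A\setminus Z$. Since $Z\notin\F$ and $\F$ is upward closed, $K$ intersects every member of $\F$. By the maximality of $Z$,
$$
\sum_{Y\subseteq K}(-1)^{|Y|}p(Z\cup Y)=p(Z)\ne 0.
$$
Suppose that $|K|>k$. Then each $T$ with $w(T)\ne 0$ omits some $a\in K$. Its contributions to the left-hand side for $Y$ and for $Y\cup\{a\}$, where $a\notin Y$, cancel. So do the contributions of the constant $1$. Thus, the left-hand side is zero, which is a contradiction. Therefore, $h(\F)\le|K|\le k$.
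\end{proof}

\begin{corollary}\label{absent corollary}
Let $0\le t<n$ and let $\F$ consist of all sets of at least $n-t$ agents. The least $d\ge 1$ for which an $m$-dilemma has a $d$-gap-free game in $\E(\F)$ is $\lceil (t+1)/(m-1)\rceil$.
\end{corollary}
\begin{proof}
Here $h(\F)=t+1$.
\end{proof}

In the introductory example, $t=1$ and $m=2$. Thus, no game closes the first-order gap, and hiring more operators does not help as long as one of them may be absent. The arbiter mentioned after Definition~\ref{environment definition} does help, since it provides a $1$-election.

The same threshold holds for a synchronous but imperfect radio. A \emph{radio game} for $\F$ has $R$ rounds and a set of present agents from $\F$, who start with no information. In each round, all present agents act simultaneously and broadcast their views and actions. Each agent appends her own action and the messages that she receives to her view. Messages may be lost in any way, subject to one guarantee: in each round, of any two present agents at least one hears the other. Plays, blame, and gaps are defined as before.

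\begin{corollary}\label{radio corollary}
Let $\F$ be upward closed and $d\ge 1$. An $m$-dilemma has a $d$-gap-free radio game for $\F$ if and only if $h(\F)\le d(m-1)$.
\end{corollary}
\begin{proof}
$(\Leftarrow)$ The single-move game of Theorem~\ref{threshold theorem} makes no use of communication.

$(\Rightarrow)$ Consider the arena in $\E(\F)$ with the same $R$ and the same actions. Map its complete runs to radio runs by letting $a$ hear exactly the members of $V_a[r]$ in round $r$. By Lemma~\ref{layer lemma}, the guarantee is met, and the radio view after $r$ rounds is a function of the view after $r$ moves. Allow for each run the outcomes that are allowed for its image.

A strategy that prevents an event at a radio view, composed with this function, prevents the preimage of the event at each corresponding view. It then also prevents every subset of the preimage. Hence, by induction on $j$, the event $\G_j(H)$ of the new game is contained in the preimage of the event $\G_j(H)$ of the radio game. Thus, the new game is $d$-gap-free and Theorem~\ref{threshold theorem} applies.
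\end{proof}

Next, we allow arbitrary initial information and arbitrary attendance, but take $m=2$. In this case responsibility cannot be negotiated at all.

\begin{theorem}\label{binary theorem}
A $2$-dilemma has a $1$-gap-free game in a passive environment if and only if there is a set $D$ of types such that $|D\cap\tau(\alpha)|=1$ for each $\alpha\in I$.
\end{theorem}
\begin{proof}
By Theorem~\ref{main theorem}, such a game exists exactly when a $1$-election does. Given $D$, elect the agent whose type is in $D$. Given a $1$-election, let $D$ consist of the types whose singletons have weight $1$ in Lemma~\ref{weight lemma}.
\end{proof}

Without upward closure, the answer can depend on arithmetic. We use the following result of Casta\~neda and Rajsbaum~\cite{cr12}; see~\cite[Section~1]{k15} for this formulation. In the \emph{iterated} immediate snapshot model, the initial state of an agent is her name. In each round the agents are arranged in an ordered partition, and each agent learns the previous states of the agents in her own and in the earlier parts. If $m\ge 2$ is not a prime power, then there are a number $r$ and a rule that assigns $0$ or $1$ to each state after $r$ rounds, with two properties. The rule is invariant under order-preserving replacement of the names that occur in the state. Whenever $m$ agents complete $r$ rounds, both values occur.

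\begin{theorem}\label{prime theorem}
Let $n\ge 2m-1$ and let $\F$ consist of all sets of exactly $m$ agents. An $m$-dilemma has a $1$-gap-free game in $\E(\F)$ if and only if $m$ is not a prime power.
\end{theorem}
\begin{proof}
By Theorem~\ref{main theorem}, we have to decide whether there is an $(m-1)$-election.

$(\Leftarrow)$ Take $r$ and the rule as above, and consider the arena with one action and $r$ moves. By Lemma~\ref{layer lemma}, the $t$-th moves of the present agents define an ordered partition for each $t\le r$, and each agent can compute her state in the corresponding iterated run. Elect the agents to whom the rule assigns $1$. Their number is between $1$ and $m-1$.

$(\Rightarrow)$ Suppose that $m$ is a power of a prime $q$ and that an $(m-1)$-election exists. Fix a set $Z$ of $2m-1$ agents. Summing item~3 of Lemma~\ref{weight lemma} over the $m$-element subsets of $Z$ gives
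$$
\binom{2m-1}{m-1}=\sum_{T\subseteq Z,\ 1\le|T|\le m-1}w(T)\binom{2m-1-|T|}{m-1}.
$$
All digits of $m-1$ in base $q$ equal $q-1$. Thus, by Lucas's theorem, $q$ divides $\binom{N}{m-1}$ if and only if $N\not\equiv-1\pmod m$. Hence, $q$ divides the right-hand side but not the left-hand side, which is a contradiction.
\end{proof}

For example, any six operators from a large pool can choose among six alternatives without a responsibility gap. The same cannot be arranged for seven operators and seven alternatives.

\section{Coalitions}\label{coalition section}

The obstruction identified by Theorem~\ref{main theorem} is specific to individual blame.

\begin{theorem}\label{pair theorem}
In any environment, any $m$-dilemma has a game with three moves such that, for each harm $H$, each play in $\G_0(H)$ belongs to $\B_C\G_0(H)$ for some coalition $C$ of at most two agents.
\end{theorem}
\begin{proof}
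Let $\Delta=\HH$ and let no requests be made. The \emph{leader} of a complete run is the least agent in its first block. Allow exactly the outcomes outside the harm that the leader chooses in her third move. Such outcomes exist because $m\ge 2$.

Consider a play in $\G_0(H)$ with first block $B$ and leader $a$. Let $b$ be an agent for whom $V_b[2]$ is the set of all present agents. By Lemma~\ref{layer lemma}, the view $v_b$ of $b$ after two moves shows that each member of $B$, in her first move, saw entries of exactly the members of $B$. Take any play that passes through $v_b$ and let $B'$ be its first block. Every agent sees the entries of the first block, so $B'\subseteq B$. A member of $B'$ sees no other entries in her first move, so $B'=B$. Hence, $a$ is the leader in every play that passes through $v_b$.

Therefore, at the views that its members hold after two moves, coalition $\{a,b\}$ knows how to prevent $\G_0(H)$: agent $a$ chooses $H$.
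\end{proof}

In this coalition, one agent has the power to prevent the harm and the other has the information that shows it. Distributed knowledge combines the two at no cost. Corollary~\ref{absent corollary} shows that, when $t\ge m-1$, no game can ensure that power and information always meet in a single agent.

\section{Conclusion}\label{conclusion section}

For blame defined through knowing how to prevent a harm, closing the responsibility gap in an asynchronous game is a synchronization problem. Closing it by order $d$ for an $m$-dilemma is possible exactly when a committee of at most $d(m-1)$ agents can be elected. Where the environment does not support such an election, no allocation of powers within a game of our model can compensate for it.

The results assume that each agent makes a bounded number of moves without waiting, and that blame requires certain knowledge. They do not cover probabilistic standards such as recklessness, or responsibility for seeing to it that a harm occurs. It would be interesting to know which synchronization tasks correspond to those notions.

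\end{document}
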